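\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Prior-Free Pricing to Sample Fresh Information:\\
Order-Optimal Competitive Ratio on Every Parallel Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A content provider rewards selfish drivers for sampling $N$ parallel paths, and wants to minimize the maximum age of information (AoI) plus its payments over time. A driver's cost is a private sensitivity times the known delay of the chosen path. Existing pricing for this problem needs the distributions of arrivals and sensitivities. We let both be arbitrary, with no bound on the sensitivities, and compare with a clairvoyant planner who pays only true costs. For every delay vector $D$, we determine the best competitive ratio, taken over all horizons and discount factors, up to a universal constant. It is $\Theta(\kappa(D))$ for an explicit index $\kappa$. A deterministic menu of posted prices attains this ratio in linear time per slot. No online policy has a better order, even if it randomizes, sees each driver's cost on arrival, and dictates the route. On the worst network with $N$ paths the ratio is $\Theta(\log\log N/\log\log\log N)$. If only one path may be priced at a time, the worst-case ratio rises to $\Theta(\log N)$, and the loss already occurs for i.i.d.\ drivers with a known regular distribution. Finally, for overlapping routes with arbitrary private costs and fixed reporting delays, the best ratio is $\Theta(\log N)$, and prices on road segments attain it.
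\end{abstract}

\section{Introduction}

Map and review platforms depend on passing drivers for live information about roads. Drivers prefer the shortest path, so the information on other paths becomes stale unless someone pays for a detour. The provider has to set these rewards before it learns who will come or what a detour will cost them. Traffic volume and drivers' value of time also change with the hour and the weather. It is therefore important to know how well a provider can price with no model of its drivers.

Freshness is commonly measured by the age of information (AoI) \cite{kaul}. Wang and Duan \cite{wang} design dynamic rewards to control the AoI of a zone with random users. Li and Liu \cite{liliu} bound the price of anarchy of a linear age-based reward for several points of interest, in deterministic and stochastic models. The work closest to ours is by Li and Duan \cite{liduan}. They introduce the model with $N$ parallel paths, in which a driver with private sensitivity $x$ incurs cost $xD_i$ on path $i$ and the provider trades the maximum AoI against payments. They formulate a Markov decision process, reduce it to pricing one path at a time, and give an approximation algorithm. Their prices are computed from a known cost distribution and a known Markov chain of arrivals.

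Another line of work studies AoI under adversarial inputs. Tseng and Hsu \cite{tseng} obtain a constant competitive ratio for one source with a known update cost. Banerjee, Bhattacharjee and Sinha \cite{banerjee} treat the average AoI of $N$ users. For the maximum AoI with unobserved channels, Bhattacharjee and Sinha \cite{bhatt} prove bounds of $O(N)$ and $\Omega(N/\log N)$. Mandal, Bhattacharjee and Sinha \cite{mandal} analyze the average AoI with observed channels for $N\le3$. In these works the scheduler controls the updates and faces no private costs. Posted prices that steer selfish agents through other online problems are studied in \cite{cohen}, and online assignment of one-time tasks to bidding workers is studied in \cite{assadi}. Neither has tasks that must be repeated as they age.

We ask how close a provider with no prior can come to a planner who knows every driver in advance. To our knowledge, no competitive guarantee has been published for the multi-path problem of \cite{liduan}. There are two technical challenges.
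\begin{itemize}
\item \emph{One stale path determines the AoI cost.} The provider must finish sampling all paths, so it must split its money between a few long paths and many short ones. The right split depends on future drivers and can change from one round of sampling to the next.
\item \emph{Drivers choose for themselves.} Drivers with low sensitivity are needed on the long paths, but rewards meant for the short paths also attract them. The provider sees only their choices.
\end{itemize}

Our main contributions are as follows. Throughout, delays are known and fixed, all information is fresh at time zero, and drivers' costs may be arbitrarily large relative to the AoI. The upper bounds hold for every horizon and discount factor. The lower bounds use long horizons with little or no discounting.
\begin{itemize}
\item \emph{Order-optimal pricing on every parallel network.} We define an index $\kappa(D)$ of the delays and give a deterministic pricing algorithm with competitive ratio $O(\kappa(D))$ (Theorem~\ref{thm:upper}). On each network, every online policy has ratio $\Omega(\kappa(D))$, even with randomization, visible costs and obedient drivers (Theorem~\ref{thm:lower}). So private costs and selfish routing change the best ratio by only a constant factor. The worst ratio over networks with $N$ paths is $\Theta(\log\log N/\log\log\log N)$ (Corollary~\ref{cor:main}).
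\item \emph{The loss from pricing one path at a time.} Under this restriction the worst-case ratio is $\Theta(\log N)$. On one family of instances with i.i.d.\ drivers, our prior-free menu is cheaper by a factor $\Omega(\log N)$ than every one-path policy that knows the distribution (Theorem~\ref{thm:single}).
\item \emph{Overlapping routes and arbitrary private costs.} Here segment prices achieve $O(\log N)$, which is optimal in order even among randomized policies (Theorems~\ref{thm:general} and~\ref{thm:genlower}). For deterministic policies, parallel paths with two private sensitivities, one for time and one for fuel, already force $\Omega(\log N)$.
\end{itemize}

Section~\ref{sec:model} gives the model. Section~\ref{sec:structure} proves the structural properties used by the algorithm of Section~\ref{sec:alg}. Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:single} treats one-path pricing, Section~\ref{sec:general} treats general routes, and Section~\ref{sec:end} concludes.

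\section{System Model and Problem Formulation}\label{sec:model}

Drivers travel from a gateway to a destination. Besides the shortest path, which has zero cost and needs no sampling, there are $N$ parallel paths with extra delays
\[
D_1\ge D_2\ge\dots\ge D_N\ge1 .
\]
We write $D=(D_1,\dots,D_N)$. Time consists of slots $t=0,\dots,T-1$.

\subsection{Drivers' arrivals, costs and choices}

At most one driver arrives in each slot. The driver of slot $t$ has a private sensitivity $x_t\ge0$ and incurs cost $x_tD_i$ on path $i$. We set $x_t=\infty$ if nobody arrives. The sequence $(x_t)$ is arbitrary.

At the start of slot $t$ the provider posts prices $p_{i,t}\ge0$. The driver chooses an option of largest utility, where path $i$ gives $p_{i,t}-x_tD_i$ and the shortest path gives $0$. Ties may be broken in any way. A driver who takes path $i$ samples it and receives $p_{i,t}$.

As in \cite{liduan}, we measure the foreseen AoI of path $i$, namely its AoI $D_i$ slots ahead. It equals $D_i+\tau_i(t)$, where $\tau_i(0)=0$ and
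\[
\tau_i(t+1)=\begin{cases}0,&\text{if path $i$ is sampled in slot $t$},\\ \tau_i(t)+1,&\text{otherwise.}\end{cases}
\]

\subsection{Prior-free pricing problem formulation}

For a discount factor $\rho\in(0,1]$, the provider's cost is
\begin{equation}\label{eq:cost}
C=\sum_{t=0}^{T-1}\rho^t\Big(\max_i\{D_i+\tau_i(t)\}+\text{payment in slot }t\Big).
\end{equation}
A \emph{schedule} assigns each driver to at most one path and pays exactly the travel cost. Let $C^*$ be the least cost (\ref{eq:cost}) of a schedule chosen with knowledge of the whole sequence $(x_t)$. The \emph{competitive ratio} of an online policy is the supremum of $\E[C]/C^*$ over $T$, $\rho$ and $(x_t)$.

We compare two kinds of online policy. A \emph{pricing policy} posts prices using only the drivers' past choices. A \emph{dispatcher} sees $x_t$ on arrival, dictates the path, and pays only the travel cost. It may also know $T$ and $\rho$. Let $R_{\rm price}(D)$ be the infimum of the ratios of deterministic pricing policies, and $R_{\rm disp}(D)$ that of randomized dispatchers. An accepted price is at least the travel cost, so a dispatcher can imitate any pricing policy at no greater cost. Hence
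\[
1\le R_{\rm disp}(D)\le R_{\rm price}(D).
\]

\begin{remark}\label{rem:scale}
The formulation in \cite{liduan} takes $x\in[0,1]$ and gives payments weight one. A trip then never costs more than the AoI term of a single slot, and a constant ratio follows by paying every driver to take the paths in rotation. Money becomes a real constraint when payments carry a general weight $\lambda$. After a change of currency, this is (\ref{eq:cost}) with $x\in[0,\lambda]$. We allow every $\lambda$, and our lower bounds need $\lambda$ to be large.
\end{remark}

\subsection{An index of the network}

For an integer $\nu\ge0$, let
\[
W(\nu)=\sum_{i>\nu}D_i ,
\]
which is zero for $\nu\ge N$. This is the least total delay that remains after $\nu$ paths have been sampled.

\begin{definition}\label{def:index}
Let $Q\ge k\ge2$ be integers. A \emph{$(k,Q)$-ladder} of length $n$ is a sequence of positive integers $\nu_1<\dots<\nu_n$, called rungs, such that
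\begin{align*}
&W(k\nu_j)\ge W(\nu_j)/Q>0 &&(1\le j\le n),\\
&\nu_{j+1}\ge2\nu_j,\qquad W(\nu_{j+1})\le W(\nu_j)/2 &&(1\le j<n).
\end{align*}
The index $\kappa(D)$ is the largest $k\ge2$ for which, for some integer $Q\ge k$, there is a $(k,Q)$-ladder of length $Q^k$. If there is no such $k$, then $\kappa(D)=1$.
\end{definition}

At a rung, having $k$ times as many cheap drivers reduces the remaining work by a factor of at most $Q$. The index is large when there are many separate scales of this kind. It does not change when all delays are multiplied by the same number.

A ladder has length at most $1+\log_2N$. So $\kappa(D)$ is finite and only $O(\log N)$ pairs $(k,Q)$ matter. For each pair, always taking the smallest admissible next rung gives a longest ladder. Thus $\kappa(D)$ can be computed with $O(N\log N)$ arithmetic operations. Table~\ref{tab} lists the main notation.

\begin{table}[t]
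\caption{Main notation}\label{tab}
\centering
\begin{tabular}{c|l}
\hline
$W(\nu)$ & Total delay outside the $\nu$ longest paths\\
$\kappa(D)$ & Index of the network\\
$L$, $h$ & Length of a phase, and position of a slot in it\\
$s_j$, $n_j$, $G_j$ & First path, last path and load of class $j$\\
$b_j$, $Q_j$ & Step size and steepness of class $j$\\
$\omega_j$, $z_j$ & Weight and budget of class $j$\\
$\Phi_\ell$ & Total weight of tier $\ell$\\
\hline
\end{tabular}
\end{table}

\section{Structural Properties of Phases and Path Classes}\label{sec:structure}

We first reduce the long-term problem to the task of sampling every path once. We then group the paths in a way that reflects $\kappa(D)$.

\subsection{Reducing the long-term cost to single phases}

All our policies run in \emph{phases}. At the start of a phase every path is \emph{pending}. A path stops being pending when it is sampled. The phase ends with the slot in which the last pending path is sampled, or with slot $T-1$. We number the slots of a phase $h=1,\dots,L$. The policy knows $h$ but not $L$.

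Fix a schedule $\sigma$ for comparison, and a number $\eta>0$. A \emph{sweep} is an interval of slots in which $\sigma$ samples every path. Given a phase of length $L$, we call a sweep \emph{cheap} if it lies in the slots $L/2\le h<L$ of that phase and $\sigma$ pays at most $L^2/\eta$ during it. Payments are undiscounted in this definition and in condition (a) below.

\begin{proposition}\label{prop:phase}
Let $\mu\ge1$ be an integer. Suppose that a phased policy does not use $T$ or $\rho$, and that for every input, every schedule and every phase,
\begin{itemize}
\item[(a)] the policy pays at most $L^2$ in the phase, and
\item[(b)] the phase does not contain $\mu$ disjoint cheap sweeps.
\end{itemize}
Then its competitive ratio is at most $1+\max\{40\mu,\;5\eta/(2\mu)\}$.
\end{proposition}

\begin{proof}
First let $\rho=1$. Let the phase lengths be $L_1,L_2,\dots$, and put $L_0=0$. In slot $h$ of phase $n$, every $\tau_i$ is at most $L_{n-1}+h-1$. By (a),
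\begin{equation}\label{eq:algcost}
C\le TD_1+\sum_n\Big(L_{n-1}L_n+\tfrac12L_n^2+L_n^2\Big)\le TD_1+\tfrac52\sum_nL_n^2 .
\end{equation}

Fix a phase of length $L$, and let $c$ be the cost of $\sigma$ during it. At least $L/2$ of its slots have $h\ge L/2$. Scan these slots from the left and cut off a piece as soon as it is a sweep. The last piece may be incomplete. Let $n$ be the number of pieces.

In the $v$-th slot of a piece, some path has not been sampled by $\sigma$ in the preceding $v-1$ slots, so the AoI term is at least $v$. A piece of length $d$ therefore costs at least $d^2/2$. The Cauchy--Schwarz inequality gives $c\ge L^2/(8n)$. If $n\le2\mu$, then $L^2\le16\mu c$.

If $n>2\mu$, the first $2\mu$ pieces are sweeps that end before slot $L$. By (b), at least $\mu$ of them are not cheap, so $c\ge\mu L^2/\eta$. In both cases $L^2\le\max\{16\mu,\eta/\mu\}\,c$. Substitute this in (\ref{eq:algcost}) and note that $\sigma$ costs at least $TD_1$. This proves the bound for $\rho=1$.

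The argument applies to every prefix of the run, against the same $\sigma$. A discounted sum is a nonnegative combination of undiscounted prefix sums, so the bound holds for every $\rho$.
\end{proof}

Accounting for the maximum AoI by squared interval lengths also appears in \cite{bhatt}. Condition (a) follows the rent-or-buy principle \cite{karlin}: the money spent is kept proportional to the waiting cost already incurred.

\subsection{Grouping paths into classes and tiers}

Let $V(n)=\sum_{i=1}^N\min\{D_i,D_n\}$, which is nonincreasing in $n$. Put $s_1=1$. Let $s_{j+1}$ be the least $n\le N$ with
\[
n\ge2s_j\quad\text{and}\quad V(n)\le V(s_j)/2 ,
\]
and stop at $s_m$ when no such $n$ exists. Put $n_j=s_{j+1}-1$ for $j<m$, and $n_m=N$. \emph{Class} $j$ consists of the paths $s_j,\dots,n_j$, and its \emph{load} is $G_j=V(s_j)$. By construction,
\begin{equation}\label{eq:geo}
G_{j+1}\le G_j/2,\qquad n_j\ge2^{j-1},\qquad n_{j+2}\ge2n_j,\qquad m\le1+\log_2N .
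\end{equation}

\begin{proposition}\label{prop:load}
Every class satisfies $W(\lfloor n_j/4\rfloor)\ge G_j/4$.
\end{proposition}

\begin{proof}
Let $a=\lceil n_j/2\rceil$. If $n_j<2s_j$, then $a\le s_j$ and $V(a)\ge G_j$. If $n_j\ge2s_j$, then $V(n_j)>G_j/2$, because $n_j$ was not chosen as $s_{j+1}$. In both cases $V(a)\ge G_j/2$. Since $V(a)\ge aD_a$,
\[
W(\lfloor n_j/4\rfloor)\ge V(a)-\lfloor n_j/4\rfloor D_a\ge V(a)-\tfrac a2D_a\ge\tfrac12V(a)\ge\tfrac14G_j .\qedhere
\]
\end{proof}

For the rest of this section and in Section~\ref{sec:alg}, let $k=\kappa(D)+1\ge2$. Define the \emph{step size} and the \emph{steepness} of class $j$ by
\[
b_j=\Big\lfloor\frac{n_j}{4k}\Big\rfloor,\qquad Q_j=\frac{4W(b_j)}{G_j}.
\]
Since $kb_j\le\lfloor n_j/4\rfloor$, Proposition~\ref{prop:load} gives
\begin{equation}\label{eq:steep}
Q_j\ge1,\qquad W(kb_j)\ge G_j/4=W(b_j)/Q_j .
\end{equation}
For $\ell=0,1,\dots$, let $B_\ell=k^{2^{\ell+1}}$. \emph{Tier} $0$ consists of the classes with $Q_j\le B_0$. Tier $\ell\ge1$ consists of those with $B_{\ell-1}<Q_j\le B_\ell$.

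\begin{proposition}\label{prop:tier}
Tier $\ell$ has at most $B_\ell^{\,k+1}$ classes.
\end{proposition}

\begin{proof}
Write $B=B_\ell$. A class with $b_j=0$ has $2^{j-1}\le n_j<4k\le2^{k+1}$. So there are at most $k+1\le B$ such classes.

List the other classes of the tier in increasing order. Keep the first and then every $g$-th one, where $g=1+\lceil\log_2B\rceil$. Note that $2\le g\le B$. If $j<j'$ are both kept, then $j'\ge j+g$. By (\ref{eq:geo}) and (\ref{eq:steep}) we have $b_{j'}\ge2b_j$ and
\[
W(b_{j'})\le BG_{j'}/4\le B2^{-g}G_j/4\le G_j/8\le W(b_j)/2 .
\]
Also $W(kb_j)\ge W(b_j)/B>0$ by (\ref{eq:steep}). So the kept step sizes form a $(k,B)$-ladder. Since $k>\kappa(D)$, its length is at most $B^k-1$. The tier therefore has at most $B+g(B^k-1)\le B^{k+1}$ classes.
\end{proof}

A tier can thus be large only if its classes are steep. We will see that steep classes are easier for the provider, and that the two effects balance.

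\section{Linear-Time Algorithm for Prior-Free Pricing}\label{sec:alg}

The algorithm divides a budget proportional to $h^2$ among the classes by multiplicative weights, in the spirit of \cite{littlestone}. A class loses weight as it makes progress, so money moves toward the classes that are stuck. For tier $\ell$, set
\[
K_\ell=4B_\ell^{1/4},\qquad \gamma_\ell=\frac{2^{-\ell-2}}{1+12k\ln K_\ell}.
\]

Consider the start of slot $t$, at position $h$ of its phase. Class $j$ is \emph{open} if it contains a pending path. Let $f_j(t)$ be the number of paths among $1,\dots,n_j$ that are no longer pending. For class $j$ in tier $\ell$, define
\begin{equation}\label{eq:weight}
\omega_j(t)=\begin{cases}K_\ell^{-\lfloor f_j(t)/(b_j+1)\rfloor},&\text{if class $j$ is open},\\0,&\text{otherwise,}\end{cases}
\qquad
\Phi_\ell(t)=\sum_{j\text{ in tier }\ell}\omega_j(t).
\end{equation}
The budget of class $j$ is
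\begin{equation}\label{eq:budget}
z_j(t)=\gamma_\ell\,h^2\,\omega_j(t)/\Phi_\ell(t),
\end{equation}
with $0/0=0$. A pending path $i$ has price
\begin{equation}\label{eq:price}
p_{i,t}=\sum_{j:\,n_j\ge i}z_j(t)\,\frac{\min\{D_i,D_{s_j}\}}{G_j},
\end{equation}
and all other paths have price zero.

\begin{algorithm}[h]
\caption{Prior-free menu pricing}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\kappa(D)$, the classes and the tiers. Mark all paths pending and set $h=1$.
\FOR{$t=0,1,\dots$}
\STATE Compute the weights (\ref{eq:weight}) and the budgets (\ref{eq:budget}).
\STATE Post the prices (\ref{eq:price}) on the pending paths.
\STATE If a driver takes a pending path, pay its price and remove its mark.
\STATE If no path is pending, mark all paths pending and set $h=1$. Otherwise increase $h$ by one.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Within a phase the weights never increase, and a weight that changes falls by a factor of at least $K_\ell>4$. Proposition~\ref{prop:tier} and the inequality $f_j/(b_j+1)<4k$ give
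\begin{equation}\label{eq:range}
\Phi_\ell(t)=0\qquad\text{or}\qquad K_\ell^{-4k}<\Phi_\ell(t)\le K_\ell^{8k}.
\end{equation}
We first show that the menu does not draw cheap drivers away to shorter paths.

\begin{proposition}\label{prop:choice}
If class $j$ is open and $x_t<z_j(t)/G_j$, then the driver takes a pending path among $1,\dots,n_j$.
\end{proposition}

\begin{proof}
Let $i$ be a pending path of class $j$, and let $P=\sum_{j'>j}z_{j'}(t)D_{s_{j'}}/G_{j'}\ge0$. Then $p_{i,t}=z_j(t)D_i/G_j+P$, so path $i$ has utility strictly above $P$. Every path with index above $n_j$ has price at most $P$. The shortest path and the paths that are not pending have utility at most zero.
\end{proof}

The term $P$ is an information rent, as in one-dimensional screening \cite{myerson}. The next result shows that the provider can afford it.

\begin{proposition}\label{prop:pay}
Algorithm~\ref{alg} pays at most $L^2$ in a phase of length $L$.
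\end{proposition}

\begin{proof}
Each path is paid for at most once in a phase, and $\sum_{i\le n_j}\min\{D_i,D_{s_j}\}\le G_j$. By (\ref{eq:price}), the total payment is at most $\sum_j\max_tz_j(t)$, where $t$ ranges over the phase.

Fix a tier $\ell$. In this proof, regard all weights as zero after the last slot of the phase. For class $j$ in the tier, let $t_j$ be the last slot that maximizes $\omega_j(t)/\Phi_\ell(t)$. Since $\Phi_\ell$ is nonincreasing, $\omega_j$ must fall right after $t_j$. So $\omega_j(t_j)\le2\big(\omega_j(t_j)-\omega_j(t_j+1)\big)$, and
\[
\sum_{j\text{ in tier }\ell}\max_t\frac{\omega_j(t)}{\Phi_\ell(t)}
\le2\sum_{t:\,\Phi_\ell(t)>0}\frac{\Phi_\ell(t)-\Phi_\ell(t+1)}{\Phi_\ell(t)}
\le2(1+12k\ln K_\ell).
\]
For the last step, the final term of the sum equals one, each earlier term is at most $\ln(\Phi_\ell(t)/\Phi_\ell(t+1))$, and (\ref{eq:range}) bounds the telescoped logarithm. Tier $\ell$ therefore contributes at most $2^{-\ell-1}L^2$. Summing over $\ell$ proves the claim.
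\end{proof}

The main step is to show that whenever the clairvoyant planner samples all paths cheaply, every tier loses most of its weight.

\begin{proposition}\label{prop:progress}
Let $\eta=40000k^2$. If the slots $t_0,\dots,t_1-1$ form a cheap sweep, then $\Phi_\ell(t_1)\le2\Phi_\ell(t_0)/K_\ell$ for every tier $\ell$.
\end{proposition}

\begin{proof}
A cheap sweep excludes the last slot of its phase, so $t_1$ belongs to the same phase. Assume $\Phi_\ell(t_0)>0$, since otherwise there is nothing to prove. Let $J$ be the set of classes in the tier with $\omega_j(t_1)=\omega_j(t_0)>0$. The other classes contribute at most $\Phi_\ell(t_0)/K_\ell$ to $\Phi_\ell(t_1)$. It remains to show that
\begin{equation}\label{eq:stuck}
\sum_{j\in J}\omega_j(t_0)\le\Phi_\ell(t_0)/K_\ell .
\end{equation}

Let $j\in J$. Throughout the sweep, class $j$ is open and
\[
\frac{z_j(t)}{G_j}\ge\theta_j:=\frac{\gamma_\ell L^2\,\omega_j(t_0)}{4\,\Phi_\ell(t_0)\,G_j}.
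\]
By Proposition~\ref{prop:choice}, each driver with $x_t<\theta_j$ increases $f_j$ by one. An increase of $b_j+1$ would change $\omega_j$. So the sweep contains at most $b_j$ drivers with $x_t<\theta_j$.

For each path, select one driver of the sweep whom $\sigma$ sends there. These drivers are distinct. Let $\Lambda(y)$ be the total delay of the paths whose selected driver has sensitivity above $y$. Then $\sigma$ pays at least $\int_0^\infty\Lambda(y)\,dy$ in the sweep. For $j\in J$ and $y<\theta_j$, the preceding paragraph gives
\[
\Lambda(y)\ge W(b_j)=Q_jG_j/4\ge\underline Q\,G_j/4 ,
\]
where $\underline Q=1$ if $\ell=0$ and $\underline Q=B_\ell^{1/2}$ if $\ell\ge1$. By (\ref{eq:geo}), the largest of any set of loads is at least half their sum. Hence $\Lambda(y)\ge(\underline Q/8)\sum_{j\in J:\,\theta_j>y}G_j$. Integrating over $y$,
\[
\frac{L^2}{\eta}\ge\frac{\underline Q}{8}\sum_{j\in J}\theta_jG_j
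=\frac{\underline Q\,\gamma_\ell L^2}{32\,\Phi_\ell(t_0)}\sum_{j\in J}\omega_j(t_0).
\]
Thus (\ref{eq:stuck}) holds provided that $\eta\ge32K_\ell/(\underline Q\gamma_\ell)$.

To check this, note that $B_\ell\ge4$ gives $1\le\ln K_\ell\le\frac54\ln B_\ell$. So $1+12k\ln K_\ell\le\frac{65}{4}k\ln B_\ell$, and
\[
\frac{32K_\ell}{\underline Q\gamma_\ell}\le\frac{8320\,k\,2^\ell B_\ell^{1/4}\ln B_\ell}{\underline Q}.
\]
For $\ell=0$ the right side is $16640\,k^{3/2}\ln k\le16640k^2$. For $\ell\ge1$ we have $2^\ell\le\ln B_\ell$ and $(\ln B_\ell)^2B_\ell^{-1/4}\le64/e^2<9$, so the right side is at most $74880k\le37440k^2$. Both values are below $\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
On every parallel network $D$, for every driver sequence, horizon and discount factor, Algorithm~\ref{alg} satisfies
\[
C\le10^4\,\kappa(D)\,C^* .
\]
After the preprocessing in step~1, it uses $O(N)$ arithmetic operations per slot.
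\end{theorem}

\begin{proof}
By Proposition~\ref{prop:progress}, each cheap sweep multiplies $\Phi_\ell$ by at most $2/K_\ell\le K_\ell^{-1/2}$. After $24k$ disjoint cheap sweeps we would have $\Phi_\ell\le K_\ell^{-4k}$, and hence $\Phi_\ell=0$ by (\ref{eq:range}), for all $\ell$. Then no path would be pending at the start of the last slot of the phase, which is impossible.

So condition (b) of Proposition~\ref{prop:phase} holds with $\mu=24k$ and $\eta=40000k^2$. Condition (a) is Proposition~\ref{prop:pay}. The ratio is at most $1+4167k\le10^4\kappa(D)$, because $k\le2\kappa(D)$. Finally, all prices (\ref{eq:price}) are obtained from one suffix sum over the classes and one pass over the paths.
\end{proof}

We have not optimized the constant. The guarantee holds for each input separately, so it also holds in expectation against the optimal policy of any stochastic model. This includes the Markov model of \cite{liduan} with any weight on payments.

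\section{Matching Lower Bound on Every Network}\label{sec:lower}

Our hard inputs consist of \emph{epochs}. An epoch has $r$ rounds, and each round has $L\ge D_1$ slots. We will repeatedly use the following fact: if some path is not sampled during an epoch, then the undiscounted AoI cost of the epoch is at least $1+2+\dots+rL\ge r^2L^2/2$.

\begin{proposition}\label{prop:epoch}
Fix a dispatcher and let $\rho=1$. Suppose that, after any history, an epoch can be generated so that
\begin{itemize}
\item[(a)] some schedule samples every path in every round, with expected payment at most $2L^2$ per round, and
\item[(b)] the dispatcher's expected cost in the epoch is at least $\delta r^2L^2$.
\end{itemize}
The epoch must not depend on the dispatcher's random bits. Then the dispatcher's competitive ratio is at least $\delta r/5$.
\end{proposition}

\begin{proof}
Concatenate any number of epochs. The schedule in (a) keeps the AoI term at most $D_1+2L\le3L$, so its expected cost is at most $5rL^2$ per epoch. If the dispatcher has ratio $R$, averaging over the input as in \cite{yao} gives $\delta r^2L^2\le5RrL^2$.
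\end{proof}

The number of epochs is arbitrary, so an additive constant in the definition of the ratio would not affect this bound. A discount factor with $\rho^T\ge1/2$ weakens it by a factor of at most two.

\begin{theorem}\label{thm:lower}
Every parallel network satisfies $R_{\rm disp}(D)\ge\kappa(D)/400$.
\end{theorem}

\begin{proof}
In this proof let $k=\kappa(D)$. We may assume $k\ge6$. Take a $(k,Q)$-ladder of length $Q^k$, and put
\[
r=\lfloor k/6\rfloor\ge k/12,\qquad q=\frac1{Qr^2},\qquad M=q^{-r}.
\]
Then $M\ge Qr^2\ge6$ and $M^2\le Q^{6r}\le Q^k$. Keeping every $M$-th rung, we obtain rungs $\nu_1<\dots<\nu_M<N$ with
\begin{equation}\label{eq:sep}
W(k\nu_j)\ge W(\nu_j)/Q,\qquad W(\nu_{j+1})\le2^{-M}W(\nu_j)\le W(\nu_j)/M^2 .
\end{equation}
Put $\nu_{M+1}=N$. Group $0$ consists of the paths $1,\dots,\nu_1$. For $1\le j\le M$, group $j$ consists of the paths $\nu_j+1,\dots,\nu_{j+1}$.

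\emph{The input.} Choose an integer $L\ge\max\{2N,D_1\}$ and let $u=L^2/M$. For $j\ge1$, a \emph{batch for group $j$ at level $y$} consists of $\nu_{j+1}-\nu_j$ drivers of sensitivity $yu/W(\nu_j)$. It can sample all of group $j$ at cost at most $yu$.

For each epoch, draw independent variables $Z_1,\dots,Z_M\in\{0,\dots,r\}$ with $\Pr(Z_j\ge v)=q^v$ for $0\le v\le r$. Round $v\in\{1,\dots,r\}$ starts with $\nu_1$ drivers of sensitivity zero for group $0$. Then, for each $j\ge1$, it contains
\begin{itemize}
\item a \emph{high} batch for group $j$ at level $q^{-v}$, followed by
\item a \emph{low} batch for group $j$ at level $1$, which is present only if $Z_j<v$.
\end{itemize}
Every batch has fixed slots, and unused slots are empty.

The schedule samples group $0$ for free. For every other group it uses the low batch if present, and the high batch otherwise. Its expected payment in round $v$ is at most $Mu(1+q^vq^{-v})=2L^2$. This is condition (a) of Proposition~\ref{prop:epoch}.

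\emph{The cost of using high batches.} Let $X$ be the dispatcher's cost in the epoch. Let $Y_{j,v}$ be the total delay of the trips it assigns to the high batch for group $j$ in round $v$, divided by $W(\nu_j)$. These trips cost $uq^{-v}Y_{j,v}$. Up to the end of that batch, the input depends on $Z_j$ only through $\min\{Z_j,v-1\}$. So, conditional on $Z_j\ge v-1$, the variable $Y_{j,v}$ is independent of $Z_j$, and
\[
\E\big[Y_{j,v}\one\{Z_j=r\}\big]=q^{r-v+1}\,\E\big[Y_{j,v}\one\{Z_j\ge v-1\}\big]\le q^{r-v+1}\,\E[Y_{j,v}].
\]
With $Y=\sum_{j,v}Y_{j,v}\one\{Z_j=r\}$, it follows that
\begin{equation}\label{eq:insurance}
\E[X]\ge\sum_{j,v}uq^{-v}\E[Y_{j,v}]\ge uq^{-r-1}\E[Y]=Qr^2L^2\,\E[Y].
\end{equation}

\emph{A group with no low batch.} Let $\mathcal E$ be the event that $Z_j=r$ for some $j$. Its probability is $1-(1-1/M)^M\ge1-1/e$. We claim that on $\mathcal E$,
\begin{equation}\label{eq:cases}
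X+Qr^2L^2\,Y\ge r^2L^2/2 .
\end{equation}
This is clear if some path is not sampled in the epoch. Otherwise, fix $j$ with $Z_j=r$. The groups below $j$ have at most $2r\nu_j\le k\nu_j$ drivers in the epoch. By (\ref{eq:sep}), the drivers of groups $j,\dots,M$ must make trips of total delay at least $W(\nu_j)/Q$.

Suppose that drivers of groups above $j$ carry at least half of this amount. Their sensitivities are at least $u/W(\nu_{j+1})\ge uM^2/W(\nu_j)$, so
\[
X\ge\frac{uM^2}{2Q}=\frac{L^2M}{2Q}\ge\frac{r^2L^2}{2}.
\]
Otherwise, the drivers of group $j$ carry at least half. They all belong to high batches, so $Y\ge1/(2Q)$. This proves (\ref{eq:cases}).

Taking expectations and using (\ref{eq:insurance}) gives $2\E[X]\ge(1-1/e)r^2L^2/2$. Proposition~\ref{prop:epoch} now gives a ratio of at least $(1-1/e)r/20\ge k/400$.
\end{proof}

Intuitively, a high batch is almost always followed by a low one, so hiring it is usually a waste. With many groups, however, one of them is likely to receive no low batch in the whole epoch, and that group determines the maximum AoI. Combining the two theorems gives our main result.

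\begin{corollary}\label{cor:main}
Every parallel network satisfies
\[
\kappa(D)/400\le R_{\rm disp}(D)\le R_{\rm price}(D)\le10^4\kappa(D).
\]
Moreover:
\begin{itemize}
\item[(i)] $\kappa(D)^{\kappa(D)}\le3+\log_2\min\{N,D_1/D_N\}$.
\item[(ii)] As $N\to\infty$, the suprema of $R_{\rm disp}$ and $R_{\rm price}$ over networks with $N$ paths are both
\[
\Theta\Big(\frac{\log\log N}{\log\log\log N}\Big).
\]
This order is attained by delays proportional to $1/(i(i+1))$.
\item[(iii)] The geometric delays $D_i=2^{N-i}$ have $\kappa(D)=1$.
\end{itemize}
\end{corollary}

\begin{proof}
The first display is Theorems~\ref{thm:upper} and~\ref{thm:lower}.

(i) Consider a ladder of length $n\ge2$. We know that $n\le1+\log_2N$. Also $\nu_{n-1}\le N/2$, so
\[
ND_N/2\le W(\nu_{n-1})\le2^{-(n-2)}ND_1 .
\]
This gives $n\le3+\log_2(D_1/D_N)$. The claim follows because $k^k\le Q^k$.

(ii) The upper bound follows from (i). For the lower bound take $D_i=N(N+1)/(i(i+1))$. Then $W(\nu)$ is proportional to $w(\nu)=\frac1{\nu+1}-\frac1{N+1}$, and
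\[
\frac1{4\nu}\le w(\nu)\le\frac1\nu\qquad\text{for }1\le\nu\le\frac{N-1}2 .
\]
So the numbers $1,8,8^2,\dots$ that are at most $(N-1)/(2k)$ form a $(k,4k)$-ladder. Its length is at least $\log_8((N-1)/(2k))$. For $k=\lfloor\ln\ln N/(2\ln\ln\ln N)\rfloor$ and large $N$, this exceeds $(4k)^k=(\ln N)^{1/2+o(1)}$.

(iii) Here $W(\nu)=2^{N-\nu}-1$ for $\nu\le N$. A rung $\nu$ of a $(k,Q)$-ladder satisfies $Q\ge W(\nu)/W(k\nu)\ge2^\nu$. So the ladder has at most $\log_2Q<Q^k$ rungs.
\end{proof}

The ratio is thus bounded both when the delays are comparable and when they halve from one path to the next. A power law between these two cases gives the worst order.

\section{Performance Loss of Pricing One Path at a Time}\label{sec:single}

A \emph{one-path policy} posts a positive price on at most one path in each slot. Proposition~3 of \cite{liduan} states that such a policy is optimal in the stochastic model with unit weight on payments. We show that this reduction does not extend to general weights (see Remark~\ref{rem:scale}), and we determine the order of the loss. A distribution $F$ is \emph{regular} if $x+F(x)/F'(x)$ is increasing on its support, as assumed in \cite{liduan}.

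\begin{theorem}\label{thm:single}
\begin{itemize}
\item[(i)] Every parallel network has a deterministic one-path policy with competitive ratio at most $1+160(1+\log_2N)$.
\item[(ii)] Let $D_i=2^{N-i}$. In each slot, independently, let a driver arrive with probability $\alpha=2^{-N}$ and draw a sensitivity from the regular distribution
\[
F(x)=\tfrac1N\log_2(1+\alpha x),\qquad0\le x\le(2^N-1)/\alpha .
\]
Let $\rho=1$ and $T\ge N^2/\alpha$. As $N\to\infty$, every randomized one-path policy, even one that knows $\alpha$ and $F$, has expected cost $\Omega(\log N)\,\E[C^*]$. Algorithm~\ref{alg} has expected cost $O(\E[C^*])$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use phases. In slot $h$, price only the pending path $i$ of least index, at $h^2D_i/(mG_j)$, where $j$ is its class. The delays in class $j$ sum to at most $G_j$, so a phase costs at most $L^2$ in payments.

Take $\eta=17m$. Consider a cheap sweep such that $j$ is the first open class at its start and is still open after it. Every driver of the sweep with sensitivity below $\theta=L^2/(4mG_j)$ samples a pending path of class $j$. If there were at most $\lfloor n_j/4\rfloor$ such drivers, Proposition~\ref{prop:load} would force $\sigma$ to pay at least $\theta G_j/4=L^2/(16m)$, and the sweep would not be cheap. So more than $n_j/4$ pending paths of class $j$ are sampled in the sweep.

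Hence any four disjoint cheap sweeps close at least one class. Proposition~\ref{prop:phase} applies with $\mu=4m$ and gives the ratio $1+160m$. Now use (\ref{eq:geo}).

(ii) The distribution is regular because $F$ is concave. The claim about Algorithm~\ref{alg} follows from Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}(iii).

We first bound $\E[C^*]$. Divide time into blocks of $M=16N/\alpha$ slots. Call a complete block \emph{good} if, for each $i\le N$, it contains at least $i$ drivers with $F(x)\le i/N$. That count is binomial with mean $16i$. By the Chernoff bound, a complete block fails to be good with probability at most $\sum_ie^{-2i}<1/2$.

In each good block, send the driver with the $i$-th smallest sensitivity to path $i$. This trip costs at most $(2^i/\alpha)2^{N-i}=\alpha^{-2}$. The expected number of consecutive blocks that are not good just before a given block is at most one. So $\E[\max_i\tau_i(t)]\le3M$, and
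\begin{equation}\label{eq:iid}
\E[C^*]\le T\Big(D_1+3M+\frac{N\alpha^{-2}}{M}\Big)\le4MT=64NT/\alpha .
\end{equation}

Now fix a one-path policy. Put
\[
g=1+4\log_2N,\qquad S=\sum_{i=1}^N\frac1{i+g}=(1-o(1))\ln N,\qquad L=\Big\lfloor\frac{NS}{2\alpha}\Big\rfloor\le\frac{N^2}{\alpha}.
\]
Call an offer \emph{moderate} if its price is at most $N^4/\alpha^2$. A moderate offer on path $i$ is accepted only if $\alpha x\le N^42^i$. Given the past, it is therefore accepted with probability at most $\alpha(i+g)/N$. Award a score of $1/(i+g)$ when this happens. The expected score per slot is at most $\alpha/N$, whichever path is offered.

By Markov's inequality, the score in a window of $L$ slots is below $S$ with probability at least $1/2$. In that event, some path is not sampled through a moderate offer in the window. Unpriced paths are almost surely never taken. So either this path is not sampled in the window, or the policy pays more than $L^2$ for it. Either way, the window costs at least $L^2/2$.

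There are at least $T/(2L)$ disjoint windows, so the expected total cost is at least $TL/8$. By (\ref{eq:iid}), this is at least $(1-o(1))(\ln N/1024)\,\E[C^*]$.
\end{proof}

In this example, only a fraction of about $i/N$ of the drivers is suitable for path $i$. A menu waits for all paths at once, and needs $O(N)$ arrivals. A one-path policy waits for them one after another, so the waiting times add up to a harmonic sum.

\section{Generalization to Overlapping Routes and Arbitrary Costs}\label{sec:general}

\subsection{Model extension}

The provider now tracks $N\ge2$ road \emph{segments}. Segment $i$ has a fixed reporting delay $D_i\ge1$ and foreseen AoI $D_i+\tau_i(t)$, as before. The driver of slot $t$ has a private family of routes. Each route is a set $A$ of segments with an arbitrary private cost $c_t(A)\ge0$. The family contains a default route of zero cost, which may be empty. A slot with no driver has only the empty route.

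The provider posts a price on each segment. The driver takes a route maximizing $\sum_{i\in A}p_{i,t}-c_t(A)$, samples all its segments, and collects their prices. Schedules and dispatchers choose one route for each driver and pay its cost. Propositions~\ref{prop:phase} and~\ref{prop:epoch} hold unchanged with segments in place of paths, because their proofs use neither the form of the costs nor the number of samples per trip.

\subsection{Segment pricing with a logarithmic ratio}

Let $U_t$ be the set of pending segments at the start of slot $t$, and let $H_N=\sum_{i=1}^N1/i$. In slot $h$ of a phase, post
\begin{equation}\label{eq:segment}
p_{i,t}=\frac{h^2}{H_N|U_t|}\quad(i\in U_t),\qquad p_{i,t}=0\quad(i\notin U_t).
\end{equation}
The analysis combines the harmonic charging of greedy set cover \cite{chvatal} with the utility argument for posted prices in \cite{feldman}.

\begin{theorem}\label{thm:general}
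For arbitrary route families and private costs, the prices (\ref{eq:segment}) have competitive ratio at most $1+40\lceil\log_{8/7}N\rceil$.
\end{theorem}

\begin{proof}
A driver who samples $s$ of $n$ pending segments receives at most
\[
\frac{L^2}{H_N}\cdot\frac sn\le\frac{L^2}{H_N}\sum_{v=n-s+1}^n\frac1v .
\]
So the payments in a phase are at most $L^2$.

Take $\eta=16H_N$ and consider a cheap sweep. Let $U$ and $U'$ be the pending sets before and after it, and put $\xi=|U'|/|U|>0$. During the sweep every price is at most $L^2/(H_N|U'|)$. So the provider pays at most $(L^2/H_N)(1-\xi)/\xi$.

On the other hand, a driver's payment is at least his utility, which is at least the utility of the route that $\sigma$ assigns to him. Those routes cover $U'$, and each segment of $U'$ has price at least $L^2/(4H_N|U|)$ throughout the sweep. So the provider pays at least $\xi L^2/(4H_N)-L^2/\eta$. Together,
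\[
\frac{1-\xi}{\xi}\ge\frac\xi4-\frac1{16}.
\]
If $\xi\ge7/8$, this would give $1/7\ge5/32$, which is false. Hence $\xi<7/8$.

Proposition~\ref{prop:phase} therefore applies with $\mu=\lceil\log_{8/7}N\rceil$. Since $H_N\le\mu$, it gives the ratio $1+40\mu$.
\end{proof}

\subsection{Lower bounds for general routes and two sensitivities}

The next theorem shows that the doubly logarithmic ratio of Corollary~\ref{cor:main} depends on the cost structure $xD_i$. The nested sets in part (ii) are in the style of the online assignment lower bounds of \cite{azar}.

\begin{theorem}\label{thm:genlower}
As $N\to\infty$:
\begin{itemize}
\item[(i)] With arbitrary route families, every randomized dispatcher has ratio $\Omega(\log N)$, even if all available routes have zero cost.
\item[(ii)] There are $N$ parallel paths with delays $D_i$ and fuel amounts $E_i$ such that, if driver $t$ has costs $x_tD_i+y_tE_i$ with arbitrary $x_t,y_t\ge0$, then every deterministic dispatcher has ratio $\Omega(\log N)$ and every randomized dispatcher has ratio $\Omega(\log N/\log\log N)$.
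\end{itemize}
\end{theorem}

\begin{proof}
In each case we apply Proposition~\ref{prop:epoch} with an integer $L\ge\max\{2N,D_1\}$.

(i) Let $r=\lfloor\log_4N\rfloor$. Arrange $4^r$ segments as $2^r$ copies of the cube $\{0,1\}^r$. One extra driver per round can sample all remaining segments. In round $v$, two drivers arrive for each copy. The first can sample either of the two halves determined by coordinate $v$. The second can sample only one of these halves, chosen by a fresh fair coin. A schedule that knows the coins samples everything in every round at no cost.

Call a coin \emph{bad} if it names the half taken by the first driver. If the first driver took neither, call it bad if it names the half with coordinate $0$. The coins are bad independently with probability $1/2$. If all $r$ coins of a copy are bad, each round misses a half of that copy, and the segment common to these halves is never sampled in the epoch. This happens for some copy with probability at least $1-1/e$. So Proposition~\ref{prop:epoch} applies with $\delta=(1-1/e)/2$.

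(ii) Let $\Gamma=N^3$, $D_i=\Gamma^{N-i}$, $E_i=\Gamma^{i-1}$ and $u=L^2/N$. A driver of \emph{type} $[a,b]$ has $x=u\Gamma^{a-N}$ and $y=u\Gamma^{1-b}$. His cost on path $i$ is $u(\Gamma^{a-i}+\Gamma^{i-b})$. This is at most $2u$ for $i\in[a,b]$, and at least $N^2L^2$ otherwise. We will have $r\le N$, so one trip outside a driver's interval costs at least $r^2L^2$.

For a deterministic dispatcher, let $r=\lfloor\log_2N\rfloor$ and let $I_0$ be any set of $2^r$ paths. In round $v$, split $I_{v-1}$ into pairs of consecutive members. For each pair $a<b$, send one driver of type $[a,b]$. If no driver has left his interval so far in the epoch, each pair still has a member that has not been sampled in the epoch. Let $I_v$ contain one such member of each pair, or an arbitrary member if some driver has left his interval. Then send a driver of type $[i,i]$ for each $i\notin I_v$.

A schedule that uses the pair drivers on $I_v$ samples all paths in round $v$ for at most $2L^2$. The dispatcher either sends a driver outside his interval or misses the path in $I_r$. So we may take $\delta=1/2$.

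For a randomized dispatcher, let $r$ be the largest integer with $(2r)^r\le N$. Let $I_0$ be an interval of $(2r)^r$ paths, and let $I_v$ be a uniformly random one of the $2r$ equal subintervals of $I_{v-1}$. Round $v$ has $|I_v|$ drivers of type $I_{v-1}$, followed by one driver of type $[i,i]$ for each $i\notin I_v$. Again a schedule samples all paths in each round for at most $2L^2$.

Write $I_r=\{i^*\}$. When the drivers of type $I_{v-1}$ are dispatched, $i^*$ is conditionally uniform on $I_{v-1}$. They therefore sample it with probability at most $1/(2r)$. With probability at least $1/2$ this happens in no round. Then $i^*$ is either missed or sampled by a driver outside his interval. So we may take $\delta=1/4$.
\end{proof}

\begin{remark}
Take $D_i=1$, and let the nonempty routes in slot $t$ be the single users whose wireless channels are good, all at zero cost. This is single-cell scheduling for the maximum AoI with observed adversarial channels. Theorem~\ref{thm:general} gives ratio $O(\log N)$. The deterministic construction in Theorem~\ref{thm:genlower}(ii), with each interval read as the set of good channels, gives $\Omega(\log N)$. So the best deterministic ratio is $\Theta(\log N)$, compared with $\Omega(N/\log N)$ when channels are unobserved \cite{bhatt}.
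\end{remark}

\section{Conclusion}\label{sec:end}

We studied how to reward drivers for fresh information when nothing is assumed about their arrivals or sensitivities. On every parallel network with costs $xD_i$, a deterministic menu achieves the best online competitive ratio up to a universal constant. That ratio is $\Theta(\kappa(D))$, and its worst order is $\log\log N/\log\log\log N$. The worst order becomes $\log N$ if the provider prices one path at a time, or if routes overlap and costs are arbitrary.

Several questions remain. Our constants are large, so the results identify orders of growth and do not rank the policies on networks of practical size. We have not determined the randomized ratio for two sensitivities, which lies between $\Omega(\log N/\log\log N)$ and $O(\log N)$. It would also be useful to allow random travel delays, and drivers who can wait for a better price.

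\end{document}
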